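\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\opt}{\mathsf{opt}}

\title{No Constant Ratio for Deterministic $k$-crashing\\ from Critical Graphs Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A project is modelled by a directed acyclic graph whose edges are jobs. Its duration is the length of a longest path, and the jobs on longest paths form its critical graph. Each job can be shortened by whole days, at a fixed price per day and down to a limit. The $k$-crashing problem asks for the cheapest way to finish $k$ days earlier. Luo, Jin and Ye proved that buying a minimum cut of the critical graph $k$ times has ratio $\frac11+\dots+\frac1k$, and asked whether its ratio is constant.

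This greedy algorithm learns about the project only through critical graphs, and it never gets money back. We ask what any algorithm with these two features can achieve. We prove that every deterministic one has ratio $\Omega(\sqrt{\log k})$, even if it knows $k$, has unlimited time and memory, and may inspect the critical graph under any part of what it has bought.

We also study deterministic algorithms of this kind that never pay for one day of a job more than $\mu$ times the largest minimum-cut value met so far. For them the bound improves to $\Omega(\log k/\log(\mu\log k))$. Thus, when $\mu$ is polylogarithmic in $k$, the greedy algorithm is optimal in this class up to a factor $O(\log\log k)$.
\end{abstract}

\section{Introduction}

The Critical Path Method directs a manager's attention to the jobs on the longest paths of a project. When the project has to finish $k$ days earlier, the usual procedure is to find the cheapest way of shortening all these paths by a day, pay for it, recompute the critical paths, and repeat. Luo, Jin and Ye~\cite{LJY} proved that this greedy algorithm pays at most $H_k=\frac11+\dots+\frac1k$ times the optimum. They close by asking whether it has a constant ratio.

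The greedy algorithm has two features. It needs no information about a job until the job becomes critical, and it never asks for a refund. If either feature is given up, the optimum can be attained: by linear programming when the whole network is known, and by trial and error when refunds are full (subsection~\ref{sub:refund}). This suggests a broader question.

\begin{quote}
\emph{Can any algorithm that sees only critical graphs, and gets no refunds, have a constant ratio?}
\end{quote}

Such an algorithm has much more freedom than the greedy one. It may prefer a dearer cut that lies earlier in the project, buy ahead of need, or learn from the critical graphs of earlier days.

For deterministic algorithms we show that the answer is no: the ratio is $\Omega(\sqrt{\log k})$ (Theorem~\ref{thm:main}). For deterministic algorithms whose purchases stay within a polylogarithmic factor of the minimum cuts they have met, the ratio is $\Omega(\log k/\log\log k)$ (Theorem~\ref{thm:thrifty}). This class contains the greedy algorithm, so the question of~\cite{LJY} has a negative answer as well. For unrestricted algorithms a gap remains between our bound and $H_k$, and we prove nothing about randomized ones.

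\subsection{Description of the problem}\label{sub:model}

A \emph{project} is a directed acyclic graph $N$ with one source $s$ and one sink $t$. Each edge, or \emph{job}, $e$ has an integer length $b_e$, an integer lower limit $a_e$ with $0\le a_e\le b_e$, and a \emph{slope} $c_e>0$. The \emph{duration} $d(N)$ is the length of a longest $s$--$t$ path. The \emph{critical graph} $N^*$ is the union of the longest $s$--$t$ paths.

A \emph{plan} $X$ is a multiset that contains each job $e$ some number $x_e\le b_e-a_e$ of times. It has $\cost(X)=\sum_e c_ex_e$, and $N(X)$ is the project in which each $b_e$ is reduced by $x_e$. The plan is \emph{$k$-crashing} if $d(N(X))\le d(N)-k$. We assume that such a plan exists, and $\OPT$ denotes a cheapest one.

A \emph{critical-graph algorithm} is given $k$ but not $N$. It holds a plan $X$, initially empty, and has two operations.
\begin{description}
\item[Look.] Choose any $Y\subseteq X$ and receive $N(Y)^*$, with the names and attributes of its nodes and jobs. This is free.
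\item[Buy.] Add to $X$ one day of a job that has been seen and is not yet at its limit.
\end{description}
It must halt with a $k$-crashing plan $X$. Its \emph{ratio} $\rho_k$ is the supremum of $\cost(X)/\cost(\OPT)$ over all projects. The greedy algorithm is a critical-graph algorithm that always looks with $Y=X$.

\subsection{Related work (about $k$-crashing)}

Fulkerson~\cite{Ful} and Kelley~\cite{Kel} solved the problem exactly by network flows, with the whole project known. Phillips and Dessouky~\cite{PD} proposed a method based on repeated cuts, which may also lengthen jobs shortened earlier; see Hochbaum~\cite{Hoc} for a modern treatment. The bound $H_k$ for the greedy algorithm is from~\cite{LJY}. The only lower bound we found in the literature is the example given there, which has ratio $28/20$ for $k=2$ and concerns the greedy algorithm alone.

\subsection{Related work (about online covering)}

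Every path of a project gives a covering constraint, so our model is related to the online covering and cut problems of Alon et al.~\cite{AAABN1,AAABN2}. Their lower bounds do not apply directly, since their adversary presents the constraints in any order it likes. Here one look shows all the most violated constraints. In particular, the case $k=1$ can be solved exactly.

One part of our construction offers options at geometrically growing prices and bounds the optimum by averaging over them. This idea appears in Meyerson's deterministic lower bound for the parking permit problem~\cite{Mey}.

\section{A lower bound for critical-graph algorithms}

Throughout, $\log$ has base $2$.

\begin{theorem}\label{thm:main}
Every deterministic critical-graph algorithm satisfies
\[
\rho_k\ \ge\ \Bigl(\frac1{50}-o(1)\Bigr)\sqrt{\log k}\qquad(k\to\infty).
\]
This holds already on projects with $O(k^2\log k)$ jobs and integer attributes polynomial in $k$.
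\end{theorem}

The proof uses an adversary that answers each purchase by adding edges which could not have been seen before. A partial order records which edges can still be added. We first describe how this order evolves and state the key lemma about it, Lemma~\ref{lem:key}. We then derive the theorem, and prove the lemma last.

\subsection{A game on a partial order}

Fix an even $D\ge6$ and integers $\mu\ge1$ and $m\ge5$ with $k\ge2m^D$. Put
\[
q=4D^2,\qquad n_i=m^i,\qquad \theta_i=6q\,n_{i-1},\qquad w_i=\mu q\,\theta_i .
\]

\begin{description}
\item[Elements and blocks.]
The elements are $0,1,\dots,k+1$, where $0$ and $k+1$ will stand for $s$ and $t$. Every other element is a \emph{cell}, a \emph{left guard} or a \emph{right guard}. A \emph{block} $B$ of rank $i$ is a run of consecutive elements: a left guard $L_B$, then $m$ blocks of rank $i-1$ (or $m$ cells if $i=1$), then a right guard $R_B$. These two guards have rank $i$. The block has $n_i$ cells and at most $\frac32n_i$ elements.

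Fill $1,\dots,k$ with as many blocks of rank $D$ as fit, and let the leftover elements be cells. The blocks take up at least $k/2$ elements, so the number $M$ of cells inside blocks satisfies $k/3\le M\le k$.

\item[The order.]
Initially all elements are present, and $x\prec y$ whenever $x<y$. We say that $y$ \emph{covers} $x$ if $x\prec y$ and no present $z$ has $x\prec z\prec y$.

\item[Steps.]
A \emph{play} is a finite sequence of steps of four kinds.
\begin{itemize}
\item A \emph{front move} on a cell or right guard $y$ deletes $x\prec y$ for all $x$ covered by $y$.
\item A \emph{back move} on a cell or left guard $x$ deletes $x\prec y$ for all $y$ covering $x$.
\item A \emph{removal} takes one cell out of the order. It counts as a step on that cell, and is allowed only after at least $D-1$ moves on it.
\item A \emph{dismissal} takes all guards of one rank out of the order.
\end{itemize}
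A step on a cell has weight $1$, a move on a guard of rank $i$ has weight $w_i$, and a dismissal has weight $0$. The total weight of the play is denoted by $W$.

\item[The counter $u$.]
For a cell $y$, let $u(y)$ be $1$ plus the number of cells whose relation with $y$ has been deleted by a move so far.

\item[Holding and releasing.]
A block $B$ of rank $i$ \emph{holds} one of its cells $y$ as long as $L_B,y,R_B$ are present and $L_B\prec y\prec R_B$. The step that ends this \emph{releases} $y$ at rank $i$. The release is \emph{premature} if that step is not a step on $y$ and $u(y)<\theta_i$ just before it.
\end{description}

\begin{proposition}\label{prop:basic}
The following hold throughout a play.
\begin{enumerate}
\item The relation $\prec$ is a strict partial order on the present elements.
\item No move deletes a relation $0\prec L$, $R\prec k+1$ or $R\prec L$, where $L$ is a left guard and $R$ is a right guard.
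\item If some block holds $y$, then $0\prec y\prec k+1$.
\item If $y$ is one of $b$ pairwise incomparable present cells, then $u(y)\ge b$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $x\prec y\prec z$ after a move, then $z$ did not cover $x$, so $x\prec z$ survives. Taking out elements also preserves transitivity. This gives 1. The only moves that can delete $x\prec y$ are a back move on $x$ and a front move on $y$, which gives 2. Part 3 follows from 1 and 2. Finally, two present elements are incomparable only if a move has deleted their relation, which gives 4.
\end{proof}

The algorithm will not be able to finish while some element satisfies $0\prec y\prec k+1$. Without guards this would cost it little: front moves on $1,2,\dots,k$, in this order, cut every element off from $0$. The next lemma says that guards raise the weight by a factor of order $D$.

\begin{lemma}\label{lem:key}
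Consider a play with $W\le DM$ at the end of which no block holds any cell. Suppose that, at each rank, at most $DM/q$ cells are released prematurely. Then $W\ge DM/8$.
\end{lemma}

\subsection{From the game to a project}\label{sub:adv}

The construction has two variants. Variant~I proves Theorem~\ref{thm:main}, and variant~II is used in Section~\ref{sec:thrifty}.

\begin{description}
\item[Inner jobs.]
Each element $x\in\{1,\dots,k\}$ gets its own directed path of \emph{inner jobs}. A cell gets $2^D-1$ jobs of slope $1$. In variant~I, a left guard of rank $i$ gets $D$ jobs with slopes $2^{D-1}w_i,\dots,2w_i,w_i$ in this order, and a right guard gets the same slopes in reverse order. In variant~II, a guard of rank $i$ gets one job of slope $w_i$. The paths of $0$ and $k+1$ are the single nodes $s$ and $t$.

\item[Live paths and links.]
Each element has a \emph{live path}, initially its whole path. To \emph{link} $x$ to $y$ means to add an edge from the end of the live path of $x$ to the start of the live path of $y$. Initially we link $x$ to $y$ for all $0\le x<y\le k+1$.

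\item[Lengths.]
The $h$-th node ($h=0,1,\dots$) on the path of $x$ has position $p=(k+2)(2^Dx+h)$. Each edge $e=(v,v')$ has a \emph{slack} $\sigma_e\le k+1$, and its length is $b_e=p(v')-p(v)-\sigma_e\ge1$. An inner job has slack $0$ and $a_e=b_e-1$. A link from $x$ to $y$ has slack $y-x-1$ and cannot be shortened. (Such edges have $a_e=b_e$ and slope $1$.)
\end{description}

Positions increase along edges, so the graph is acyclic. Writing $\sigma(P)$ for the total slack of an $s$--$t$ path $P$, its length in $N(X)$ is
\begin{equation}\label{eq:length}
p(t)-\sigma(P)-|X\cap P|.
\end{equation}
The path through all elements has slack $0$, so $d(N)=p(t)$.

The adversary maintains the following invariant.
\begin{quote}
$(*)$ The live paths of present elements contain no bought job. Whenever $x\prec y$, there is a link from the end of the live path of $x$ to the start of the live path of $y$.
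\end{quote}
It answers each look truthfully for the current project. When a job $e$ is bought, it responds at once as follows.

\begin{enumerate}
\item If $e$ is not on the live path of a present element, it does nothing.
\item Suppose $e$ is on the live path of a present cell $x$. If $e$ is the only job of that path, it removes $x$ from the order. Otherwise $e$ splits the live path into two parts, and a longest one becomes the live path.
\begin{itemize}
\item If this is the part before $e$, it makes a back move on $x$, and then links $x$ to every $y$ that still has $x\prec y$.
\item If this is the part after $e$, it makes a front move on $x$, and then links to $x$ every $y$ that still has $y\prec x$.
\end{itemize}
\item (Variant I.) Suppose $e$ is on the live path of a left guard $x$. At the tail of $e$, it attaches a fresh copy of the rest of the live path, starting with $e$, with the same positions and attributes. The copy replaces the original in the live path. It makes a back move on $x$, and then links $x$ to every $y$ that still has $x\prec y$. If there is no such $y$, it joins the new end to $t$ by a \emph{dummy} edge, which has slack $k+1$ and cannot be shortened. Right guards are treated symmetrically, with all directions reversed.
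\item (Variant II.) If $e$ is the job of a present guard, it dismisses all guards of that rank.
\end{enumerate}

Edges are never taken out of the project, and each response preserves $(*)$. After $h$ moves on a cell, its live path has at least $2^{D-h}-1$ jobs, so every removal is allowed. Hence the responses form a play, and its weight is at most the amount paid.

The \emph{$j$-th column} consists of the $j$-th job on the original path of every guard, together with all copies of these jobs, including copies of copies. There are $D$ columns in variant~I and one in variant~II.

\begin{proposition}\label{prop:net}
After each response, the following hold for the current project.
\begin{enumerate}
\item All answers given so far are correct for it.
\item If $0\prec z_1\prec\dots\prec z_h\prec k+1$, the current plan shortens it by at most $k-h$ days.
\item Any one column, together with one job from the last live path of each cell, is a $k$-crashing plan.
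\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $N$ and $X$ be the project and the plan just before $e$ is bought, and let $N'$ be the project after the response. By induction it suffices to show $N'(Y)^*=N(Y)^*$ for every $Y\subseteq X$. Edges are added only with a move, and by symmetry we consider a back move on $x$. Let $P$ be an $s$--$t$ path that uses a new edge. We show that $N(Y)$ has a strictly longer path.

If $P$ uses a dummy edge, then by (\ref{eq:length}) it is shorter than the link from $s$ to $t$, whose slack is $k$. Otherwise the new edges of $P$ form a subpath $Q$ from the tail of $e$ to the start of the live path of some $y$, and $\sigma(Q)=y-x-1$. The relation $x\prec y$ survived the move, so some $z$ had $x\prec z\prec y$ before it. Let $Q'$ follow the old live path of $x$ from the tail of $e$, then the link to $z$, the live path of $z$, and the link to $y$. By $(*)$, $Q'$ exists in $N$ and contains no job of $X$. Its slack is
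\[
(z-x-1)+(y-z-1)=\sigma(Q)-1 .
\]
Replacing $Q$ by $Q'$ therefore gives a longer path of $N(Y)$.

2. By $(*)$ there is an $s$--$t$ path through the live paths of $z_1,\dots,z_h$ with slack $k-h$ and no bought job. Apply (\ref{eq:length}).

3. A path with a dummy edge has slack greater than $k$. Any other $s$--$t$ path visits some number $h$ of the elements $1,\dots,k$ and has slack $k-h$. So it suffices that it meets the plan in each element it visits.

The successive live paths of a cell are nested. Hence every link enters the cell no later than the start of its last live path, and leaves no earlier than its end. The jobs of a left guard form a tree, which links enter only at the root and leave only at leaves. Every root-to-leaf path meets every column. Right guards are symmetric.
\end{proof}

The adversary stops as soon as, after a response, the plan is $k$-crashing or costs more than $DM$. This must happen. Indeed, by parts 1 and 3 the algorithm is running on a valid instance, so it keeps buying until its plan is $k$-crashing, and each purchase costs at least $1$.

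Let $N$ be the project at this moment and $C$ the amount paid. As the algorithm is deterministic, part 1 shows that its run on the fixed project $N$ starts with the same operations. So it pays at least $C$ on $N$.

If $C\le DM$, the plan is $k$-crashing. By part 2 and Proposition~\ref{prop:basic}(3), no block then holds any cell. Thus, \emph{provided that $C\le DM$ implies the bound on premature releases in Lemma~\ref{lem:key}}, we have in both stopping cases
\begin{equation}\label{eq:C}
C\ \ge\ DM/8\ \ge\ Dk/24 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use variant~I with $\mu=1$ and $m=12q^22^D$. Take the largest even $D$ with $2m^D\le k$. Since $\log(2m^D)=D^2+O(D\log D)$, we have $D=(1-o(1))\sqrt{\log k}$.

Suppose $C\le DM$. There are no dismissals, so a premature release at rank $i$ is caused by a move on a guard of rank $i$. The cells released by one such move all cover that guard, or are all covered by it, so they are pairwise incomparable. If one of these releases is premature, there are fewer than $\theta_i$ of them, by Proposition~\ref{prop:basic}(4). There are at most $DM/w_i$ such moves, hence at most $\theta_iDM/w_i=DM/q$ premature releases at rank $i$. So (\ref{eq:C}) holds.

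It remains to bound the optimum. There are $2M/n_i$ guards of rank $i$, so the original jobs of all guards have total slope at most
\[
\sum_{i=1}^D\frac{2M}{n_i}\cdot2^Dw_i=\frac{12q^22^D}{m}\,DM=DM .
\]
A purchase of slope $c$ creates copies with slopes $c,c/2,c/4,\dots$, whose sum is less than $2c$. So the $D$ columns together cost at most $DM+2C$. Take the cheapest column in Proposition~\ref{prop:net}(3). With (\ref{eq:C}), this gives
\[
\cost(\OPT)\ \le\ k+M+\frac{2C}D\ \le\ 2k+\frac{2C}D\ \le\ \frac{50\,C}D .
\]
Therefore $\rho_k\ge D/50$.

Since $2^D\le k$, the initial project has $O(k^2)$ jobs. There are at most $Dk+1$ responses, and each adds $O(k)$ jobs. All slopes are at most $k$ and all lengths are $O(k^3)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key} (part I)}

We first show that most blocks shield their cells from the outside for as long as they hold them.

A move \emph{hits} a block $B$ if $B$ holds some cell just before the move, and the move deletes a relation $x\prec L_B$ or $R_B\prec x$. It is then a move on $x$, because $L_B$ has no front moves and $R_B$ has no back moves.

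\begin{proposition}\label{prop:hit}
A move hits at most one block of each rank.
\end{proposition}

\begin{proof}
By symmetry, consider a back move on $x$. It can hit $B$ only if $L_B$ covers $x$. Suppose it hits two blocks $B$ and $B'$ of the same rank, with $B$ to the left of $B'$, and let $y$ be a cell held by $B$. By Proposition~\ref{prop:basic}(2), just before the move we have
\[
x\prec L_B\prec y\prec R_B\prec L_{B'} .
\]
So $L_{B'}$ does not cover $x$, a contradiction.
\end{proof}

Call a block of rank $i$ \emph{spoiled} if the moves that hit it during the play have total weight at least $qn_i$. By Proposition~\ref{prop:hit}, at most $W/(qn_i)$ blocks of rank $i$ are spoiled. They contain at most $W/q\le DM/q$ cells.

Call one of the $M$ cells inside blocks \emph{good} if none of its $D$ blocks is spoiled and none of its releases is premature. At most $D\cdot 2DM/q=M/2$ of these cells fail, so
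\begin{equation}\label{eq:good}
\text{at least $M/2$ cells are good.}
\end{equation}

\begin{proposition}\label{prop:shield}
Let $y$ be good. At any moment when its block $B$ of rank $i$ holds it:
\begin{enumerate}
\item $u(y)\le2qn_i$;
\item if $i<D$ and the guards $L',R'$ of its block of rank $i+1$ are present, then $L'\prec L_B$ and $R_B\prec R'$.
\end{enumerate}
\end{proposition}

\begin{proof}
The block $B$ has held $y$ since the start. So every earlier move that deleted a relation $x\prec L_B$ or $R_B\prec x$ hit $B$.

1. Let $x$ be a cell to the left of $B$ whose relation with $y$ has been deleted by a move. Just before that move, $y$ covered $x$ and $L_B\prec y$. So $x\prec L_B$ had already been deleted, by a move on $x$ that hit $B$. The same argument applies to the right of $B$. Different cells $x$ give different moves, and $B$ is not spoiled, so fewer than $qn_i$ cells outside $B$ count towards $u(y)$. Hence $u(y)\le n_i+qn_i\le2qn_i$.

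2. Otherwise a move on $L'$ or $R'$ has hit $B$. Its weight is $w_{i+1}\ge qn_i$, so $B$ would be spoiled.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key} (part II)}

Number the steps in order. For a cell $y$ inside the blocks, let $t_i(y)$ be the step that releases it at rank $i$. This step exists because no block holds any cell at the end.

\begin{proposition}\label{prop:order}
If $y$ is good and is never removed, then $t_1(y)<t_2(y)<\dots<t_D(y)$.
\end{proposition}

\begin{proof}
Suppose $t_{i+1}(y)\le t_i(y)$. Just before step $t_{i+1}(y)$, the blocks of ranks $i$ and $i+1$ both hold $y$. By Proposition~\ref{prop:shield}(2), $L'\prec L_B\prec y\prec R_B\prec R'$. So no move can delete $L'\prec y$ or $y\prec R'$ at this step, and the step is a dismissal. But $u(y)\le2qn_i<\theta_{i+1}$ by Proposition~\ref{prop:shield}(1). The release is therefore premature, a contradiction.
\end{proof}

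Define the \emph{score} of a cell $y$ as the number of steps on $y$, plus the total increase of $\ln u(y)$ caused by moves on other cells. Note that only moves on cells change $u$.

\begin{proposition}\label{prop:score}
Every good cell has score at least $D/2$. The scores of all cells sum to at most $2W$.
\end{proposition}

\begin{proof}
A removed cell has had at least $D$ steps. So let $y$ be good and never removed. For $i=2,4,\dots,D$, consider the window of steps from $t_{i-1}(y)$ to $t_i(y)$, both included. These $D/2$ windows are disjoint by Proposition~\ref{prop:order}. We show that each adds at least $1$ to the score.

This is clear if the window contains a step on $y$. Suppose it does not. Just before $t_{i-1}(y)$ we have $u(y)\le2qn_{i-1}$, by Proposition~\ref{prop:shield}(1). The release at $t_i(y)$ is not premature, so just before it we have $u(y)\ge\theta_i=6qn_{i-1}$. Thus moves on other cells have raised $\ln u(y)$ by at least $\ln3>1$ within the window.

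For the sum, consider a step on a cell $x$. It adds $1$ to the score of $x$. If it is a move, it also raises $u$ by one at each cell whose relation with $x$ it deletes. Suppose there are $b\ge1$ such cells. They are pairwise incomparable, so each had $u\ge b$, by Proposition~\ref{prop:basic}(4). Their scores together rise by at most $b\ln(1+1/b)\le1$. Hence each step on a cell adds at most $2$ to the sum, and there are at most $W$ such steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By (\ref{eq:good}) and Proposition~\ref{prop:score}, $2W\ge\frac M2\cdot\frac D2$.
\end{proof}

\section{Thrifty algorithms and other variants}\label{sec:thrifty}

The square root in Theorem~\ref{thm:main} comes from the factor $2^D$ in $m$. That factor is needed against algorithms that occasionally buy a job far dearer than a minimum cut. Without such purchases we get a nearly tight bound.

\subsection{A nearly tight bound for thrifty algorithms}

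Let $\opt_1(H)$ be the cost of a cheapest $1$-crashing plan of a project $H$. It is the value of a minimum cut of $H^*$, where a job has capacity $c_e$ if it can be shortened and infinite capacity otherwise.

A critical-graph algorithm is \emph{$\mu$-thrifty} if, whenever it buys a job $e$ before its plan is $k$-crashing, we have $c_e\le\mu\cdot\opt_1(N(X'))$ for its current plan or some earlier plan $X'$. The number $\mu$ may depend on $k$. The greedy algorithm is $1$-thrifty.

\begin{theorem}\label{thm:thrifty}
There is an absolute constant $\gamma>0$ such that, for all integers $k\ge16$ and $\mu\ge1$, every deterministic $\mu$-thrifty algorithm has
\[
\rho_k\ \ge\ \gamma\,\frac{\log k}{\log(\mu\log k)} .
\]
\end{theorem}

The proof uses the key lemma of Luo, Jin and Ye.

\begin{lemma}[{\cite[Section 2]{LJY}}]\label{lem:LJY}
Every $h$-crashing plan of a project $H$ costs at least $h\cdot\opt_1(H)$.
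\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:thrifty}]
Let
\[
Q=\frac{\log(k/2)}{\log(192\,\mu\log^5k)}\ \ge\ \frac{\log k}{12\log(\mu\log k)} .
\]
We show $\rho_k\ge Q/96$. As $\rho_k\ge1$, we may assume $Q\ge6$. Let $D$ be the largest even integer not exceeding $Q$, and let $m=12\mu Dq^2=192\mu D^5$. Since $D\le\log k$, we have $2m^D\le k$.

Use variant~II. The only column costs $\sum_{i=1}^D(2M/n_i)\,w_i=M$. By Proposition~\ref{prop:net}(3), the current project therefore always has $\cost(\OPT)\le2k$.

There are no moves on guards, so premature releases at rank $i$ occur only at the dismissal of rank $i$. Consider the moment just before the purchase that causes it. Let $S$ be the set of cells held by blocks of rank $i$, which we may assume is nonempty. Let $h$ be the size of a longest chain in $S$.

By Propositions~\ref{prop:basic}(3) and~\ref{prop:net}(2), every plan $X'$ held so far shortens the current project $N$ by at most $k-h$ days. So $\OPT\setminus X'$ is an $h$-crashing plan of $N(X')$, and Lemma~\ref{lem:LJY} gives $\opt_1(N(X'))\le2k/h$. The job about to be bought has slope $w_i$. As the algorithm is $\mu$-thrifty, $h\le2\mu k/w_i$.

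Group the cells of $S$ by the size of a longest chain of $S$ ending at them. This splits $S$ into $h$ sets of pairwise incomparable cells~\cite{Mir}. By Proposition~\ref{prop:basic}(4), a prematurely released cell lies in a set with fewer than $\theta_i$ members. The number of such cells is thus at most
\[
h\theta_i\ \le\ 2k/q\ \le\ 6M/q\ \le\ DM/q .
\]
So (\ref{eq:C}) holds, and $\rho_k\ge C/(2k)\ge D/48\ge Q/96$.
\end{proof}

A \emph{memoryless rule} assigns a $1$-crashing plan to every critical graph that has one. The plan depends only on that graph and its current attributes, and not on $k$ or the past. The rule is applied repeatedly until $k$ days are saved.

\begin{corollary}
Every deterministic memoryless rule has $\max(\rho_1,\rho_k)=\Omega(\log k/\log\log k)$.
\end{corollary}

\begin{proof}
We may assume $\rho_1\le\log k$. A critical graph $H$ is itself a project, and $H^*=H$. So the plan assigned to $H$ costs at most $\rho_1\cdot\opt_1(H)$, and the rule is $\lceil\log k\rceil$-thrifty. Apply Theorem~\ref{thm:thrifty}.
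\end{proof}

\subsection{Partial refunds}\label{sub:refund}

Suppose that an algorithm keeps a working plan $Y$, sees $N(Y)^*$, and must end with $Y$ being $k$-crashing. It may shorten a job it has seen by a day for the price $c_e$. It may also undo such a day, and it then receives a refund of $(1-\varepsilon)c_e$.

\begin{corollary}
For $\varepsilon=0$, some deterministic algorithm has net payment exactly $\cost(\OPT)$. For $0<\varepsilon\le1$, the worst-case ratio of the net payment of any deterministic algorithm to $\cost(\OPT)$ is $\Omega(\varepsilon\sqrt{\log k})$.
\end{corollary}

\begin{proof}
Let $\varepsilon=0$. The jobs seen so far form a subproject that contains $N^*$. Switch to an optimum $k$-crashing plan of this subproject, which costs at most $\cost(\OPT)$. Either it is $k$-crashing for $N$, or the new critical graph contains an unseen job and we repeat.

Let $\varepsilon>0$, and let $X$ contain each job with the largest multiplicity it has had in $Y$. Keeping track of $X$ turns the algorithm into a critical-graph algorithm. The net payment is at least $\varepsilon\cdot\cost(X)$, so Theorem~\ref{thm:main} applies.
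\end{proof}

\section{Summary \& future work}

No deterministic algorithm that works from critical graphs without refunds has a constant ratio for $k$-crashing. The best ratio of such algorithms lies between $\Omega(\sqrt{\log k})$ and $H_k$. Among the $\mu$-thrifty ones with polylogarithmic $\mu$, the greedy algorithm is within a factor $O(\log\log k)$ of the best.

Our adversary reacts to each purchase and relies on days being bought whole, so the proofs do not cover randomized algorithms or fractional purchases. We also leave open whether any critical-graph algorithm has ratio $o(\log k)$.

\end{document}
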